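# A Short Convergence Proof for the Reversible Heun Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reversible Heun method of Kidger, Foster, Li and Lyons is a solver for Stratonovich SDEs whose steps can be undone exactly. They proved that it has strong order 1/2, and strong order 1 for additive noise. We give a short proof of both rates under the same assumptions. First, we eliminate the output variable, leaving a leapfrog recursion for the auxiliary variable. Second, we compare this recursion directly with the true solution. One Gaussian integration by parts supplies the Stratonovich correction. Third, we recover the output from an exact identity. Both rates follow from a single local estimate, with no Taylor expansion of the scheme and no preliminary bound on the distance between its two variables.

## 1 Introduction

**Reversible solvers.** Training a Neural SDE requires differentiating a numerical solution. If each solver step can be inverted, then intermediate states can be recomputed instead of stored. Kidger, Foster, Li and Lyons [1] designed the reversible Heun method for this purpose. It evolves an output $Y_n$ together with an auxiliary state $Z_n$, at which the vector fields are evaluated.

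**The existing proof.** The convergence proof in [1, Appendix D] consists of fifteen statements (D.3–D.17) and passes from local to global estimates three times. The first pass bounds $Y_n-Z_n$ in $L^4$. The second uses this bound to match a Taylor expansion of $Y$ with a Stratonovich–Taylor expansion of the solution. The third repeats the comparison, with new expansions, for additive noise. The theorem is restated in [2, Theorem 5.19], and we know of no other proof. Later work on reversible or nearly reversible solvers [3, 4, 5] proves convergence for different schemes.

### 1.1 Contributions

We prove the theorem by estimating the error of $Z$ and deducing the error of $Y$ algebraically. This takes one pass from local to global estimates. The additive case requires no separate argument, because the term that limits the order to 1/2 is then zero. The proof also gives both rates for $Z$.

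## 2 Background

### 2.1 Stratonovich SDEs

Fix $T>0$, and let $W$ be a $d$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$. Consider
$$
\mathrm dy_t=f(y_t)\,\mathrm dt+g(y_t)\circ \mathrm dW_t,\qquad t\in[0,T],\tag{1}
$$
where $y_0$ is $\mathcal F_0$-measurable, $f\colon\mathbb R^m\to\mathbb R^m$, and $g\colon\mathbb R^m\to\mathbb R^{m\times d}$ has columns $g_1,\dots,g_d$. Our standing assumption is that of [1, Appendix D.1]:

> **(H)** $f$ and $g$ are $C^2$, and they and their first two derivatives are bounded.

Under (H), the function
$$
\kappa(x,z):=\frac12\sum_{k=1}^d g_k'(x)\,g_k(z)
$$
is bounded and Lipschitz in $(x,z)$. Equation (1) has a unique strong solution, and its Itô form is
$$
\mathrm dy_t=\big(f(y_t)+\kappa(y_t,y_t)\big)\,\mathrm dt+g(y_t)\,\mathrm dW_t.\tag{2}
$$

As in [1], time-dependent coefficients satisfying (H) jointly in time and space are covered by adding $t$ to the state. Every point at which we evaluate them then lies in $[0,T]\times\mathbb R^m$.

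### 2.2 Earlier ideas used here

**Mean-square analysis.** Bounding separately the size and the conditional mean of a local error is Milstein's method [6, Chapter 1]. Buckwar and Winkler [7] develop it for multistep schemes for Itô equations; see also Ewald and Témam [8] for schemes from geophysics. In the two-step Maruyama schemes of [7], each value of $g$ multiplies a subsequent Brownian increment. Here it also multiplies the preceding increment, with which it is correlated.

**Integration by parts.** We handle that correlation with the Gaussian identity of Stein [9]. Its use to compute a Stratonovich correction is familiar in physics as the Furutsu–Novikov formula.

**Leapfrog.** The leapfrog recursion for $Z$ was observed in [1, Appendix D.2], where it is used to compare $Z$ with $Y$. When $g=0$, our formula recovering $Y$ from $Z$ is Gragg's smoothing step [10].

## 3 Convergence of the reversible Heun method

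**Solver.** For $N\ge1$, put $h=T/N$, $t_n=nh$, $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and
$$
\Phi_n(z):=f(z)h+g(z)\Delta W_n .
$$
The method of [1] starts from $Y_0=Z_0=y_0$ and, for $0\le n<N$, sets
$$
Z_{n+1}=2Y_n-Z_n+\Phi_n(Z_n),\tag{3}
$$
$$
Y_{n+1}=Y_n+\tfrac12\big(\Phi_n(Z_n)+\Phi_n(Z_{n+1})\big).\tag{4}
$$

**Theorem.** *Assume (H). Let $\gamma=1$ if $g$ is constant, and $\gamma=\frac12$ otherwise. There is a constant $C$, depending only on $T$, the dimensions and the bounds in (H), such that for all $N\ge1$ and $0\le n\le N$,*
$$
\big(\mathbb E|Y_n-y_{t_n}|^2\big)^{1/2}+\big(\mathbb E|Z_n-y_{t_n}|^2\big)^{1/2}\le Ch^\gamma .
$$

The bounds on $Y$ are Theorems D.12 and D.17 of [1]. Taking $n=N$ and applying Jensen's inequality gives the theorem in Section 3 of that paper.

**Idea of the proof.** The auxiliary variable satisfies
$$
Z_{n+1}=Z_{n-1}+2hf(Z_n)+g(Z_n)(\Delta W_{n-1}+\Delta W_n).
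$$
Given $\mathcal F_{t_{n-1}}$, the point $Z_n$ is an affine function of the Gaussian vector $\Delta W_{n-1}$. Integration by parts then shows that the last term has exactly the conditional mean of $2h\,\kappa(Z_n,Z_{n-1})$. This has the form of the correction term in (2) over an interval of length $2h$, so the two can be compared by Lipschitz continuity.

Appendix A contains the complete proof.

## 4 Discussion

### 4.1 Why the proof is shorter

The update for $Y$ evaluates the vector fields at $Z$. Expanding it around $Y_n$ therefore leaves remainders quadratic in $Y_n-Z_n$, which is why [1] first needs a fourth-moment estimate for that difference. The recursion for $Z$ does not involve $Y$, and all our local bounds are linear in the errors. The argument therefore closes in $L^2$. We also keep the true solution in integral form, so its iterated Brownian integrals never appear.

### 4.2 Limitations

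Like the original theorem, ours concerns bounded coefficients, constant step sizes and a finite time horizon. It does not address weak order or long-time stability.

## 5 Conclusion

The reversible Heun method is a leapfrog scheme followed by an averaging step. Analysing these two parts in that order gives both of its strong convergence rates from one recursion.

## A Error analysis

### A.1 Notation and standard facts

Write $\|X\|=(\mathbb E|X|^2)^{1/2}$ and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_{t_n}]$, so that $\|\mathbb E_nX\|\le\|X\|$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ with the dependence allowed in the theorem.

The coefficients in (2) are bounded. Hence, for $s,t\in[t_n,T]$,
$$
\|y_t-y_s\|\lesssim|t-s|^{1/2},\qquad \big\|\mathbb E_n[f(y_t)-f(y_s)]\big\|\lesssim|t-s|.\tag{5}
$$
The first bound follows from the Itô isometry. For the second, Itô's formula writes $f(y_t)-f(y_s)$ as the time integral of a bounded process plus a martingale increment.

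If $G\sim\mathcal N(0,hI_d)$, and $\varphi$ is a bounded $C^1$ function with bounded derivative, then integrating by parts against the Gaussian density gives
$$
\mathbb E[\varphi(G)\,G^k]=h\,\mathbb E[\partial_k\varphi(G)],\tag{6}
$$
where $G^k$ is the $k$-th coordinate of $G$.

### A.2 The error recursion

Subtracting (3) from twice (4) gives
$$
2Y_{n+1}-Z_{n+1}=Z_n+\Phi_n(Z_{n+1}),\qquad 0\le n<N.\tag{7}
$$
Substituting (7), with $n-1$ in place of $n$, into (3) gives the leapfrog recursion
$$
Z_{n+1}=Z_{n-1}+2hf(Z_n)+g(Z_n)V_n,\qquad 1\le n<N,
$$
where $V_n:=\Delta W_{n-1}+\Delta W_n$.

Let $e_n:=Z_n-y_{t_n}$ and $I_n:=[t_{n-1},t_{n+1}]$. Subtracting the integral of (2) over $I_n$, we obtain
$$
e_{n+1}=e_{n-1}+A_n+B_n,\tag{8}
$$
where
$$
\begin{aligned}
A_n&:=\int_{I_n}\big(f(Z_n)-f(y_s)\big)\,\mathrm ds,\\
B_n&:=g(Z_n)V_n-\int_{I_n}g(y_s)\,\mathrm dW_s-\int_{I_n}\kappa(y_s,y_s)\,\mathrm ds .
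\end{aligned}
$$
We measure the error by
$$
M_n:=\max\{h^\gamma,\|e_0\|,\dots,\|e_n\|\},
$$
which is finite because the coefficients are bounded.

### A.3 Local error estimate

**Lemma A.1 (Size and conditional mean of the local error).** *For $1\le n<N$ and $\xi\in\{A_n,B_n\}$,*
$$
\|\xi\|\lesssim\sqrt h\,M_n,\qquad\|\mathbb E_{n-1}\xi\|\lesssim hM_n .
$$

*Proof.* Since $h\le T$, we have $h\lesssim h^\gamma\le M_n$. By the first bound in (5),
$$
\|Z_{n-1}-y_s\|+\|Z_n-y_s\|\lesssim M_n+\sqrt h,\qquad s\in I_n.\tag{9}
$$

*The term $A_n$.* As $f$ is Lipschitz, (9) gives
$$
\|A_n\|\lesssim hM_n+h^{3/2}\lesssim\sqrt h\,M_n.
$$
For the mean, split the integrand into $f(Z_n)-f(y_{t_n})$ and $f(y_{t_n})-f(y_s)$. The second bound in (5) gives
$$
\|\mathbb E_{n-1}A_n\|\lesssim h(\|e_n\|+h)\lesssim hM_n.
$$

If $g$ is constant, then $B_n=0$ and the proof is complete. So assume $\gamma=\frac12$. Then $\sqrt h\le M_n$, and the right side of (9) is at most $2M_n$. By (3),
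$$
Z_n=P+g(Z_{n-1})\Delta W_{n-1},\tag{10}
$$
where $P:=2Y_{n-1}-Z_{n-1}+f(Z_{n-1})h$ is $\mathcal F_{t_{n-1}}$-measurable.

*The size of $B_n$.* Since $g(P)V_n=\int_{I_n}g(P)\,\mathrm dW_s$,
$$
B_n=\big(g(Z_n)-g(P)\big)V_n+\int_{I_n}\big(g(P)-g(y_s)\big)\,\mathrm dW_s-\int_{I_n}\kappa(y_s,y_s)\,\mathrm ds .
$$
By (10), the first term is bounded by a constant times $|\Delta W_{n-1}|\,|V_n|$. Its norm is therefore $\lesssim h$, by Cauchy–Schwarz and Gaussian scaling. The third term also has norm $\lesssim h$, as $\kappa$ is bounded. By (9) and (10),
$$
\|P-y_s\|\le\|P-Z_n\|+\|Z_n-y_s\|\lesssim M_n,
$$
so the second term has norm $\lesssim\sqrt h\,M_n$ by the Itô isometry. Since $h\le\sqrt h\,M_n$, it follows that $\|B_n\|\lesssim\sqrt h\,M_n$.

*The mean of $B_n$.* As $Z_n$ is $\mathcal F_{t_n}$-measurable, $\mathbb E_{n-1}[g(Z_n)\Delta W_n]=0$. Given $\mathcal F_{t_{n-1}}$, the vectors $P$ and $Z_{n-1}$ are fixed and $\Delta W_{n-1}\sim\mathcal N(0,hI_d)$. Applying (6) to $\varphi(w)=g_k\big(P+g(Z_{n-1})w\big)$ for each $k$ gives
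$$
\begin{aligned}
\mathbb E_{n-1}[g(Z_n)V_n]
&=\sum_{k=1}^d\mathbb E_{n-1}\big[g_k(Z_n)\Delta W_{n-1}^k\big]\\
&=h\sum_{k=1}^d\mathbb E_{n-1}\big[g_k'(Z_n)\,g_k(Z_{n-1})\big]
=2h\,\mathbb E_{n-1}\big[\kappa(Z_n,Z_{n-1})\big].
\end{aligned}
$$
The Itô integral in the definition of $B_n$ has conditional mean zero, and $I_n$ has length $2h$. Hence
$$
\mathbb E_{n-1}B_n=\mathbb E_{n-1}\int_{I_n}\big(\kappa(Z_n,Z_{n-1})-\kappa(y_s,y_s)\big)\,\mathrm ds .
$$
As $\kappa$ is Lipschitz, (9) gives $\|\mathbb E_{n-1}B_n\|\lesssim hM_n$. ∎

### A.4 Global error estimate

*Proof of the theorem.* For $0\le n<N$ and any random vector $U$, set $r_n(U):=\Phi_n(U)-(y_{t_{n+1}}-y_{t_n})$. Then
$$
\|r_n(U)\|\lesssim h^\gamma.\tag{11}
$$
Indeed, both terms have norm $\lesssim\sqrt h$, by boundedness of $f,g$ and by (5). If $g$ is constant, their noise parts cancel, leaving $|r_n(U)|\le2h\sup|f|$.

Since $e_0=0$ and $e_1=r_0(Z_0)$, we have $M_1\lesssim h^\gamma$. For $1\le n<N$, square (8) and use that $e_{n-1}$ is $\mathcal F_{t_{n-1}}$-measurable. Cauchy–Schwarz and Lemma A.1 give a constant $K\ge0$, independent of $n$ and $N$, such that
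$$
\begin{aligned}
\|e_{n+1}\|^2
&=\|e_{n-1}\|^2+2\,\mathbb E\big\langle e_{n-1},\mathbb E_{n-1}[A_n+B_n]\big\rangle+\|A_n+B_n\|^2\\
&\le(1+Kh)M_n^2 .
\end{aligned}
$$
Thus $M_{n+1}^2\le(1+Kh)M_n^2$, and so
$$
M_N\le\exp(KT/2)\,M_1\lesssim h^\gamma .
$$
This is the claimed bound for $Z$. Finally, $Y_0=y_0$, and (7) can be written as
$$
2\,(Y_{n+1}-y_{t_{n+1}})=e_{n+1}+e_n+r_n(Z_{n+1}),\qquad0\le n<N.
$$
By the bound on $M_N$ and by (11), each term on the right has norm $\lesssim h^\gamma$. This is the claimed bound for $Y$. ∎
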